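# On the domain of the shooting mapping for semilinear parabolic control problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask whether Newton's method can take even one step on the shooting equation of a parabolic control problem, the unknown being the initial costate. We consider a heat equation with a real analytic nonlinearity $f$, an unconstrained distributed control and a quadratic cost, and we perturb the target of a nondegenerate extremal. If $f$ is affine, one step gives the solution. Otherwise, for a generic perturbation of any given finite smoothness and for every nonzero step length, the state-costate system started from the new iterate has no bounded solution on any time interval. We also show that shooting admits a Banach space setting if and only if $f$ is affine, and we quantify the obstruction for finite differences. We end with a rigidity property of switching times in a linear problem.

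*Keywords:* Optimal control, shooting algorithm, semilinear parabolic equation, Newton's method, ill-posed Cauchy problem, switching times.

## 1. INTRODUCTION

Shooting replaces the optimality system of a control problem by an equation $\mathcal S(p_0)=0$ for the initial costate. Bonnans [2013, Section 7] formulates this equation for the linear heat equation, where it makes sense on the range of the heat semigroup. He suggests that a suitable functional setting might allow one to carry over the finite dimensional sensitivity analysis.

The instability of the backward heat equation does not by itself rule this out. For linear problems a change of norm removes it, and Newton's method is invariant under linear changes of the unknown. What the method does require is that a correction can be added to the iterate without leaving the domain of $\mathcal S$. So we ask: *does the domain of the shooting mapping contain any piece of its tangent lines?*

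We treat unconstrained distributed control of $\dot y-\Delta y+f(y)=\chi u$, with a quadratic cost, in any dimension. Solutions are understood to be bounded, and $f$ is real analytic and not affine. At any nondegenerate extremal we obtain the following.

- For a generic perturbation of the target, in a space of finite smoothness, the tangent line meets the domain only at its point of contact. This remains true if the horizon is shortened arbitrarily, or if finitely many modes of the step are corrected at will (theorem 7).
- No Banach space contains the variations of the optimal initial costate and has $\mathcal S$ defined on a neighborhood of the solution (theorem 8).

For finite differences of mesh size $\eta$ on a cube, perturbations of size $e^{-c/\eta^2}$ already drive the first Newton iterate out of a prescribed bounded set of trajectories (theorem 9). This holds in exact arithmetic and is unaffected by linear preconditioning.

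The idea is simple. A wave of frequency $\nu$ in the costate is amplified at the rate $|\nu|^2$. A product of $n$ such waves is amplified at the rate $n^2|\nu|^2$, whereas its smallness compensates only for $n|\nu|^2$. The work is to detect this exponentially small term around an unknown solution, and to exclude cancellations.

## 2. WHAT IS PARABOLIC SHOOTING?

### 2.1 Framework

Let $\Omega\subset\mathbb R^d$ be a smooth bounded domain, and $\chi$ the indicator function of a nonempty open set $\omega\subset\Omega$. Set $H:=L^2(\Omega)$, with norm $\|\cdot\|$, and let $C_0$ be the space of continuous functions on $\bar\Omega$ vanishing on $\partial\Omega$. Let $A:=-\Delta$ with Dirichlet conditions. The semigroup $e^{-tA}$ is contractive in $H$ and $L^\infty$, is strongly continuous on $C_0$, and satisfies
$$\|e^{-tA}v\|_\infty\le Ct^{-d/4}\|v\|. \tag{1}$$

Let $f:\mathbb R\to\mathbb R$ be real analytic, $\alpha\ge0$, and $y_0,y_d\in C_0$. Given a perturbation $\delta$ of the target, consider the problem
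$$\begin{cases}\text{Min }\ \tfrac12\int_0^T(\|u\|^2+\alpha\|y\|^2)\,dt+\tfrac12\|y(T)-y_d-\delta\|^2;\\ \dot y+Ay+f(y)=\chi u,\qquad y(0)=y_0.\end{cases} \tag{$P_\delta$}$$
Eliminating $u=-\chi p$ from the optimality conditions, we get
$$\dot y=-Ay-f(y)-\chi p,\qquad \dot p=Ap+f'(y)p-\alpha y, \tag{2}$$
with end conditions
$$y(0)=y_0;\qquad y(T)-y_d-p(T)=\delta. \tag{3}$$
We write (2) as $\dot w=\mathcal Aw+F(w)$, where $w=(y,p)$ and $\mathcal A:=\mathrm{diag}(-A,A)$ is self-adjoint on $H\times H$.

Solutions of such equations are continuous with values in $H\times H$, and satisfy the equation when tested against each eigenvector of $\mathcal A$. Solutions of (2) are also required to be bounded in $L^\infty$ on compact time intervals. An *extremal* is a solution of (2)-(3) on $[0,T]$.

### 2.2 Uniqueness and lifespan

The next estimate is a form of logarithmic convexity, see Agmon and Nirenberg [1967]. What matters is that the constant does not depend on $\rho$.

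**Lemma 1.** Let $\dot\xi=\mathcal A\xi+G$ on $[0,\tau]$, with $\tau\le T$ and $\|G(t)\|\le\beta\|\xi(t)\|+g(t)$. There exists $C=C(\beta,T)$ such that, for all $\rho\in\mathbb R$,
$$\sup_{t\le\tau}e^{-\rho t}\|\xi(t)\|\le C\Big(\|\xi(0)\|+e^{-\rho\tau}\|\xi(\tau)\|+\int_0^\tau e^{-\rho s}g(s)\,ds\Big).$$

**Proof** Split the spectrum of $\mathcal A$ at $\mu\in\mathbb R$. Integrating the lower part from $0$ and the upper part from $\tau$, we get
$$\|\xi(t)\|\le e^{\mu t}\|\xi(0)\|+e^{\mu(t-\tau)}\|\xi(\tau)\|+\int_0^\tau e^{\mu(t-s)}\|G(s)\|\,ds.$$
We may assume $\beta>0$. Set $\varphi(t):=\rho t-4\pi\beta^2t^2$ and take $\mu=\varphi'(t)$. Then
$$\mu(t-s)=\varphi(t)-\varphi(s)-4\pi\beta^2(t-s)^2.$$
Since $\beta\int_{\mathbb R}e^{-4\pi\beta^2s^2}ds=1/2$, the contribution of $\beta\|\xi\|$ can be absorbed in $\sup_t e^{-\varphi(t)}\|\xi(t)\|$. The result follows. □

For $\tau\in(0,T]$ and $M>0$, let $\mathcal D(\tau,M)$ be the set of $p_0\in H$ for which (2) has a solution on $[0,\tau)$ with $w(0)=(y_0,p_0)$ and $\|w\|_\infty\le M$.

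**Lemma 2.** A solution of (2) is determined by its initial value, and $\mathcal D(\tau,M)$ is closed in $H$.

**Proof** By lemma 1, the difference $\xi$ of two solutions bounded by $M$ on $[0,\tau']$ satisfies
$$\|\xi(t)\|\le C\big(e^{\rho t}\|\xi(0)\|+e^{-\rho(\tau'-t)}\big)\quad\text{for all }\rho.$$
Letting $\rho\to\infty$ gives uniqueness. The same estimate shows that the solutions issued from a convergent sequence of $\mathcal D(\tau,M)$ converge in $H\times H$, locally uniformly on $[0,\tau)$. The limit is a solution bounded by $M$. □

The *lifespan* $T^*(p_0)\in[0,T]$ is the supremum of the lengths of the intervals on which a solution starting from $(y_0,p_0)$ exists. It is positive iff $p_0\in\mathcal D(T/k,k)$ for some integer $k$. When the solution exists on $[0,T]$, the *shooting mapping* is
$$\mathcal S(p_0):=y(T)-y_d-p(T).$$
The shooting equation of $(P_\delta)$ is $\mathcal S(p_0)=\delta$.

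### 2.3 The Newton step

Let $\bar w=(\bar y,\bar p)$ be an extremal of $(P_0)$, and set $\bar p_0:=\bar p(0)$. The linearized system for $\xi=(z,q)$ is
$$\dot\xi=\mathcal A\xi+F'(\bar w)\xi, \tag{4}$$
and we consider the end conditions
$$z(0)=\zeta;\qquad z(T)-q(T)=\delta. \tag{5}$$
We say that $\bar w$ is *nondegenerate* if (4)-(5) has only the zero solution when $\zeta=\delta=0$. This follows from the usual second order sufficient condition. Indeed, integrating $\frac{d}{dt}\langle z,q\rangle$ shows that the second variation
$$\int_0^T\!\!\int_\Omega\big(v^2+(\alpha-\bar pf''(\bar y))z^2\big)\,dx\,dt+\|z(T)\|^2$$
vanishes for the control variation $v=-\chi q$.

Use Duhamel's formula forward for the state and backward for the costate, replacing the final state by its Duhamel expression. Then (4)-(5) becomes a compact perturbation of the identity, both in $C([0,T];H\times H)$ and in $C([0,T];C_0\times C_0)$. So, if $\bar w$ is nondegenerate, (4)-(5) has a unique solution for all $\zeta,\delta\in H$, and
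$$\sup_t\|\xi(t)\|\le C(\|\zeta\|+\|\delta\|). \tag{6}$$
For $\zeta=0$ we set $L\delta:=q(0)$.

By the implicit function theorem, for small $\delta\in C_0$, problem $(P_\delta)$ has a unique extremal near $\bar w$, which is again nondegenerate. Its initial costate $P(\delta)$ is a smooth function of $\delta$, and
$$\mathcal S(P(\delta))=\delta;\qquad P'(0)=L.$$
Newton's method for $(P_\delta)$, started at $\bar p_0$ with step length $s$, produces the point $\bar p_0+sL\delta$. For $\delta\in C_0$ and small $s$, this is within $O(s^2)$ of $P(s\delta)$, whose lifespan is $T$.

## 3. SMALL CUBES OF INITIAL COSTATES

### 3.1 Framework

Fix $x_0\in\omega$. Fix also a function $\psi$ on $\mathbb R^d$ whose Fourier transform $\hat\psi$ is smooth, radial, positive on the open unit ball and zero outside it. Let $\mathcal V$ be the real linear span of the functions $\Delta^j\psi$, $j\ge0$, which are linearly independent.

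A family $\phi_h\in H$, with $h\to0$ possibly along a sequence, is a *packet with profile* $\phi$ if $\phi_h(x_0+h\,\cdot)$, extended by zero, converges to $\phi$ in $L^2(\mathbb R^d)$. We will show that $\mathcal D(\tau,M)$ cannot contain the vertices of certain small cubes whose edges are multiples of packets.

To handle mixed differences we use commuting indeterminates $\sigma_1,\dots,\sigma_n$ with $\sigma_i^2=0$. We write $Z=\sum_IZ_I\prod_{i\in I}\sigma_i$, the sum being over the nonempty subsets of $[n]:=\{1,\dots,n\}$. The coefficient of index $I$ in a product of such expressions is a sum over ordered partitions of $I$.

### 3.2 A model system

Given an integer $r\ge2$ and $a\ne0$, consider on $\mathbb R^d\times[0,\infty)$ the system
$$\begin{cases}\dot Z=\Delta Z-aZ^r-Q, & Z(0)=0,\\ \dot Q=-\Delta Q+raZ^{r-1}Q, & Q(0)=\sum_i\sigma_i\psi_i.\end{cases} \tag{7}$$

**Lemma 3.** Let $n\ge2$, with $n-1$ a multiple of $r-1$, and let $\psi_1,\dots,\psi_n\in\mathcal V\setminus\{0\}$. Let $(Z,Q)$ be a continuous distributional solution of (7), whose coefficients are bounded in $L^2\cap L^\infty$ on bounded time intervals. Then
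$$e^{-\Gamma t}\|Z_{[n]}(t)\|_{L^2}\to\infty\quad\text{as }t\to\infty,\quad\text{for all }\Gamma<n^2.$$

**Proof** The nonlinear terms of index $I$ involve only proper subsets of $I$. After Fourier transformation, $(\hat Z_I,\hat Q_I)$ therefore solves a linear ODE at each frequency $\nu$. By induction, these functions are smooth and supported in $|\nu|\le|I|$. Eliminating $Q$ gives
$$\ddot Z=(-\Delta+raZ^{r-1})(-\Delta Z+aZ^r).$$

Each $\hat\psi_i$ is the product of $\hat\psi$ and a nonzero polynomial in $|\nu|^2$. So, for some $\kappa\in(0,1)$, each has a constant nonzero sign on the shell $1-\kappa<|\nu|<1$. Multiplying $Z$ and the $\sigma_i$ by nonzero complex numbers changes each $Z_I$ by a nonzero factor. We may thus assume that $a=1$, that $\dot Z(0)=\sum_i\sigma_i\psi_i$, and that all $\hat\psi_i$ are positive on this shell. Then $\ddot Z=\Delta^2Z+G$, where
$$G:=-\Delta(Z^r)+rZ^{r-1}(-\Delta Z)+rZ^{2r-1}.$$
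With $k(t,\nu):=\sinh(|\nu|^2t)/|\nu|^2$, we get $\hat Z_{\{i\}}=k\hat\psi_i$ and
$$\hat Z_I(t,\nu)=\int_0^tk(t-s,\nu)\,\hat G_I(s,\nu)\,ds,\qquad |I|\ge2. \tag{8}$$

Set $S_I:=\{|I|-\kappa<|\nu|<|I|\}$. Let $(J_l)$ be a partition of $I$. If $\nu=\sum_l\nu_l\in S_I$ and $|\nu_l|\le|J_l|$ for all $l$, then $|\nu_l|>|J_l|-\kappa$ for all $l$. Hence the convolutions defining $\hat G_I$ on $S_I$ involve each $\hat Z_J$ only on $S_J$. The symbol of $-\Delta$ being nonnegative, we obtain by induction that $\hat Z_I$ and all terms of $\hat G_I$ are nonnegative on $S_I$.

We claim that $\hat Z_I>0$ on $S_I$ for $t>0$, whenever $|I|-1$ is a multiple of $r-1$. This is clear for singletons. Otherwise, split $I$ into $r-1$ singletons and one further set, calling these blocks $J_l$. Any $\nu\in S_I$ is the sum of the points $\nu|J_l|/|I|\in S_{J_l}$. By induction and continuity, the corresponding convolution in $-\Delta(Z^r)$ is positive at $\nu$. So $\hat G_I>0$ on $S_I$ for $t>0$, and the claim follows from (8).

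Finally, take a compact subset of $S_{[n]}$ with positive measure, on which $|\nu|^2\ge\Gamma'>\Gamma$. Keeping only $s\in[1/2,1]$ in (8), we see that $e^{-\Gamma't}\hat Z_{[n]}$ has a positive lower bound on this set for $t\ge2$. We conclude with Plancherel's theorem. □

### 3.3 Estimates at the scale of a packet

Set
$$|v|_h:=h^{-d/2}\|v\|+\|v\|_\infty;\qquad \mathcal N_\gamma(v):=\sup_{t\le\tau}e^{-\gamma t/h^2}|v(t)|_h.$$
Thus $|v|_h$ is the $L^2\cap L^\infty$ norm of $v(x_0+h\,\cdot)$, and $|vv'|_h\le|v|_h|v'|_h$.

**Lemma 4.** Let $\xi=(z,q)$ be a bounded solution on $[0,\tau]$ of
$$\dot\xi=\mathcal A\xi+B\xi+(G_1,G_2);\qquad z(0)=0,$$
where $B(x,t)$ is a matrix of norm at most $\beta$. For $1\le\gamma\le\Gamma$ and small $h$, we have $h^{-2}\mathcal N_\gamma(z)+\mathcal N_\gamma(q)\le CR$, where
$$R:=h^{-d/2}\|q(0)\|+e^{-\gamma\tau/h^2}|\xi(\tau)|_h+\int_0^\tau e^{-\gamma t/h^2}\big(h^{-2}|G_1|_h+|G_2|_h\big)\,dt.$$
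The constant $C$ and the threshold for $h$ depend only on $\beta$, $\Gamma$, $T$ and $d$.

**Proof** Lemma 1 bounds the $L^2$ part of $\mathcal N_\gamma(\xi)$ by $CR$. Duhamel's formula from time $0$ gives
$$\mathcal N_\gamma(z)\le Ch^2\mathcal N_\gamma(\xi)+h^2R. \tag{9}$$
For $q(t)$, use Duhamel's formula backward from $t':=\min(t+h^2,\tau)$. The sup norm of its free term is at most $Ch^{-d/2}\|q(t')\|$ if $t'=t+h^2$, by (1), and at most $\|q(\tau)\|_\infty$ otherwise. On $[t,t']$ the weight varies by a factor at most $e^\Gamma$. Hence
$$\mathcal N_\gamma(q)\le CR+Ch^2\mathcal N_\gamma(\xi).$$
Adding (9), we get $\mathcal N_\gamma(\xi)\le CR$ for small $h$. Using (9) again gives the result. □

### 3.4 Analysis of the mixed differences

**Theorem 5.** Assume that $f$ is not affine, and let $\tau\in(0,T]$ and $c>0$. Set $\varepsilon:=e^{-c/h^2}$. There exists an integer $n$ for which the following is impossible, whatever $M$: along a sequence $h\to0$, there are points $\pi^I\in\mathcal D(\tau,M)$ indexed by $I\subset[n]$, numbers $\varepsilon_i\in[\varepsilon^2,\varepsilon]$, and packets $\psi_{i,h}$ with profiles $\psi_i\in\mathcal V\setminus\{0\}$, such that
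$$\Big\|\pi^I-\pi^\emptyset-\sum_{i\in I}\varepsilon_i\psi_{i,h}\Big\|=O(\varepsilon^{2n+1}),\quad\text{for all }I\subset[n]. \tag{10}$$

**Proof** a) *Choice of $n$.* Decreasing $\tau$, we may assume that the solutions under consideration exist on the closed interval $[0,\tau]$, and that $\rho:=c/\tau\ge1$.

If $f$ is a polynomial, let $r\ge2$ be its degree, and take $n>2\rho+2$ with $n-1$ a multiple of $r-1$. Otherwise, by analyticity, there exists $r>2\rho+2$ with $f^{(r)}(y_0(x_0))\ne0$, and we take $n=r$. In both cases
$$a:=f^{(r)}(y_0(x_0))/r!\ne0;\qquad \Gamma:=n(2\rho+2)<n^2.$$

Assume that (10) holds. Write $\varepsilon_i=e^{-\rho_i\tau/h^2}$, so that $\rho\le\rho_i\le2\rho$, and set
$$E(t):=\varepsilon e^{\rho t/h^2};\qquad E_i(t):=\varepsilon_ie^{\rho_it/h^2}.$$
Then $E^2\le E_i\le E\le1$ on $[0,\tau]$. Denote by $\varepsilon_I$ and $E_I$ the products over $i\in I$, and note that $E^{2n+1}\le EE_I$. We write $\lesssim$ for an inequality that holds up to a constant times a fixed power of $1/h$.

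b) *A rough estimate.* Let $w^I=(y^I,p^I)$ be the solution issued from $\pi^I$. For $I\ne\emptyset$, set
$$\xi_I=(z_I,q_I):=\sum_{J\subset I}(-1)^{|I\setminus J|}w^J,$$
so that $w^I-w^\emptyset=\sum_{\emptyset\ne J\subset I}\xi_J$. We have $z_I(0)=0$. Up to an error $O(\varepsilon\varepsilon_I)$ in $H$, $q_I(0)$ equals $\varepsilon_i\psi_{i,h}$ if $I=\{i\}$, and zero if $|I|\ge2$.

Set $F_k:=D^kF(w^\emptyset)/k!$. Taylor's formula and inclusion-exclusion give
$$\dot\xi_I=\mathcal A\xi_I+\sum_{k=1}^{2n}\ \sum_{J_1\cup\dots\cup J_k=I}F_k(\xi_{J_1},\dots,\xi_{J_k})+R^0_I, \tag{11}$$
where the $J_l$ are nonempty and, pointwise, $|R_I^0|\le C\max_J|w^J-w^\emptyset|^{2n+1}$.

Each difference $w^J-w^\emptyset$ solves a homogeneous linear equation with bounded coefficients. Lemma 4 with $\gamma=\rho$ gives $|w^J-w^\emptyset|_h\lesssim E$, whence $|R_I^0|_h\lesssim EE_I$.

We next show by induction on $|I|$ that
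$$|\xi_I(t)|_h\lesssim E_I(t). \tag{12}$$
All $\xi_J$ are bounded by $2^nM$. So the terms of the sum in (11) having a factor $\xi_I$ add up to $B\xi_I$, with $B$ bounded uniformly in $h$. The other terms are $\lesssim E_I$ by induction, because the $J_l$ cover $I$ and $E_i\le1$. Apply lemma 4 with $\gamma=\sum_{i\in I}\rho_i$. Since $e^{-\gamma\tau/h^2}=\varepsilon_I$, we have $R\lesssim\varepsilon_I$, and (12) follows.

Let $R_I$ be the sum of $R_I^0$ and of the terms of (11) in which the $J_l$ are not pairwise disjoint. In each such term some index is repeated, and so, by (12),
$$|R_I|_h\lesssim EE_I. \tag{13}$$

c) *A sharp estimate.* Set $\theta:=2/(r-1)$ and
$$\mu_I:=\varepsilon_Ih^{(\theta+2)|I|};\qquad Z_I:=h^\theta z_I/\mu_I;\qquad Q_I:=h^{\theta+2}q_I/\mu_I.$$
The factors $\mu_I$ are multiplicative over partitions, and $\theta+2=\theta r$. Apart from the contribution of the $R_I$, system (11) therefore reads
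$$\begin{cases}h^2(\dot Z+AZ)=-\chi Q-\sum_{k=1}^ra_kZ^k,\\ h^2(\dot Q-AQ)=\sum_{k=1}^r\big(ka_kZ^{k-1}Q+e_kZ^k\big),\end{cases} \tag{14}$$
where
$$a_k:=h^{\theta(r-k)}\frac{f^{(k)}(y^\emptyset)}{k!};\qquad e_k:=h^{2+\theta(r-k)}\frac{p^\emptyset f^{(k+1)}(y^\emptyset)}{k!}-\alpha h^4\mathbf 1_{k=1}.$$
There are no terms with $k>r$: either $f$ has degree $r$, or $n=r$ and products of more than $n$ factors vanish. The $a_k$ are uniformly bounded, and $e_k=O(h^2)$.

Set $\gamma_I:=\sum_{i\in I}(\rho_i+2)-1\le\Gamma$. We claim that, uniformly in $h$,
$$\mathcal N_{\gamma_I}(Z_I)+\mathcal N_{\gamma_I}(Q_I)\le C. \tag{15}$$
We argue by induction, applying lemma 4 to $(h^2Z_I,Q_I)$, which is a multiple of $\xi_I$, with $B=F_1$ and $\gamma=\gamma_I$. There are four contributions to $R$.

- The initial term is bounded, by the description of $q_I(0)$ in step b).
- The final term is $\lesssim e^{-\tau/h^2}$, since $\gamma_I\ge1+\sum_{i\in I}\rho_i$.
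- The contribution of $R_I$ is $\lesssim\sup_te^{-t/h^2}E(t)=e^{-\tau/h^2}$, by (13) and since $\rho\ge1$.
- A partition of $I$ into $k\ge2$ blocks satisfies $\sum_l\gamma_{J_l}\le\gamma_I-1$. So the nonlinear terms of (14) contribute at most $C\int_0^\infty h^{-2}e^{-t/h^2}dt=C$.

This proves (15).

d) *Passage to the limit.* Evaluate all functions at $(x_0+hx,h^2t)$. By (13)-(15), on compact subsets of $\mathbb R^d\times[0,\infty)$, the $Z_I$ and $Q_I$ are bounded. They solve respectively forward and backward heat equations with bounded right-hand sides, in which the contribution of $R_I$ tends to zero.

We use the interior Hölder estimate for the heat equation (Ladyzhenskaya et al. [1968, Ch. III]). It applies up to $t=0$: the $Z_I$ can be extended by zero for $t<0$, and for the $Q_I$ time $0$ is the final time of the well-posed direction. So a subsequence converges locally uniformly.

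In the original variables, $\|y^\emptyset(t)-e^{-tA}y_0\|_\infty\le Ct$. Hence, locally uniformly in the new variables, $a_r\to a$, $a_k\to0$ for $k<r$, and $\chi\to1$. The limit thus solves (7). By (15) and Fatou's lemma, its coefficients are $O(e^{\Gamma t})$ in $L^2\cap L^\infty$. This contradicts lemma 3. □

Note that $n$ does not depend on the profiles. This will be essential in the proof of theorem 7.

## 4. NEWTON'S METHOD

### 4.1 Packets among the Newton steps

In sections 4.1 to 4.3, $\bar w$ is a nondegenerate extremal. The perturbations of the target belong to a separable Banach space $Y$ with continuous embeddings
$$D(A^m)\subset Y\subset H,\quad\text{for some }m\ge0.$$
Examples are $H$, $H^1_0(\Omega)$, $C_0$ and $D(A^m)$.

**Lemma 6.** Set $c_0:=(4+12m)T+1$. For every $\phi\in\mathcal V$ there exist $\delta_h\in Y$, with $\|\delta_h\|_Y\le e^{c_0/h^2}$ for small $h$, such that $L\delta_h$ is a packet with profile $\phi$.

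**Proof** Set $\Lambda:=2/h^2$, and let $\Pi$ be the spectral projector of $A$ on $[0,\Lambda]$. Let $\phi_h$ be the product of $\phi((\cdot-x_0)/h)$ and a fixed function of $C_c^\infty(\Omega)$ equal to one near $x_0$. Since $\hat\phi$ is smooth and supported in the unit ball, for every $k$ we have
$$\|(1-\Pi)\phi_h\|\le\Lambda^{-k}\|A^k\phi_h\|\le(2^{-k}+o(1))\|\phi_h\|.$$
So $\Pi\phi_h$ is a packet with profile $\phi$. We approximate it by duality.

Let $\xi=(z,q)$ solve (4). Lemma 1 with $\rho=-2\Lambda$ gives
$$\|\xi(t)\|\le Ce^{-2\Lambda t}\big(\|\xi(0)\|+e^{2\Lambda T}\|\xi(T)\|\big).$$
The pair $(\Pi z,q)$ is the component of $\xi$ on which $\mathcal A\ge-\Lambda$. Integrating it backward from $T$, we get
$$\|(\Pi z,q)(0)\|\le e^{\Lambda T}\|\xi(T)\|+C\int_0^Te^{\Lambda t}\|\xi(t)\|\,dt.$$
Combining these inequalities and absorbing $\|q(0)\|$, we obtain for small $h$
$$\|\Pi z(0)\|\le Ch^2\|z(0)\|+Ce^{2\Lambda T}\|\xi(T)\|. \tag{16}$$

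Now take the solution with $z(0)=\zeta$ and $q(T)=z(T)$. For any other solution $(\tilde z,\tilde q)$ of (4), the quantity $\langle z,\tilde q\rangle-\langle q,\tilde z\rangle$ is constant in time. It follows that $L^*\zeta=-z(T)$.

By (6) and Duhamel's formula, $\|A^{1/2}z(T)\|\le C\|\zeta\|$. Splitting the spectrum of $A$ at $e^{6\Lambda T}$, we deduce that
$$\|z(T)\|\le Ce^{-3\Lambda T}\|\zeta\|+e^{6m\Lambda T}\|A^{-m}L^*\zeta\|.$$
With (16), this gives, for all $\zeta\in H$,
$$|\langle\Pi\phi_h,\zeta\rangle|\le C\|\phi_h\|\big(h^2\|\zeta\|+e^{(2+6m)\Lambda T}\|A^{-m}L^*\zeta\|\big).$$
By the Hahn-Banach theorem, $\Pi\phi_h=v_h+LA^{-m}v_h'$, where
$$\|v_h\|\le Ch^2\|\phi_h\|;\qquad\|v_h'\|\le Ce^{(2+6m)\Lambda T}\|\phi_h\|.$$
We take $\delta_h:=A^{-m}v'_h$. □

### 4.2 Lifespan of a Newton step

A Borel set $\Sigma\subset Y$ is *Haar null* if there is a $Y$-valued random variable $U$ such that $\mathbb P(\delta+U\in\Sigma)=0$ for all $\delta\in Y$. This extension of the notion of a Lebesgue null set is stable under countable unions, see Hunt et al. [1992].

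**Theorem 7.** Assume that $f$ is not affine and that $\bar w$ is nondegenerate. Let $W\subset H$ be the linear span of a countable family, for instance of the eigenfunctions of $A$. Then, for all $\delta\in Y$ outside a set that is both meagre and Haar null,
$$T^*(\bar p_0+sL\delta+v)=0,\quad\text{for all }s\ne0\text{ and all }v\in W.$$

**Proof** a) The exceptional set is a countable union of sets of the form
$$\Sigma:=\{\delta\in Y;\ \bar p_0+sL\delta+v\in\mathcal D(\tau,M)\text{ for some }(s,v)\in K\},$$
where $K$ is a compact subset of $(\mathbb R\setminus\{0\})\times W'$, and $W'\subset W$ has finite dimension $N'$. By lemma 2, $\Sigma$ is closed. We have to show that it is Haar null and has empty interior.

Take $c:=c_0+1$, and let $\varepsilon$ and $n$ be as in theorem 5. Fix an integer
$$N>2^n(2n+1)(N'+1).$$
Apply lemma 6 to $N$ linearly independent elements of $\mathcal V$, obtaining $\delta_h^1,\dots,\delta_h^N$. Set
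$$\mathcal G:=\mathbb Z^N\cap[0,1/\varepsilon]^N;\qquad \delta_h(g):=\varepsilon^2\sum_{j=1}^Ng_j\delta_h^j.$$
Let $U_h:=\sum_{i=1}^n\delta_h(g^i)$, where the $g^i$ are independent and uniformly distributed on $\mathcal G$. Then $\|U_h\|_Y\le nNe^{-1/h^2}$. We claim that, uniformly for $\delta$ in bounded subsets of $Y$,
$$\mathbb P(\delta+U_h\in\Sigma)\to0\quad\text{as }h\to0. \tag{17}$$

b) Otherwise, this probability is bounded below along a sequence $h\to0$, for some bounded $\delta=\delta(h)$. To each successful $(g^1,\dots,g^n)$ attach a corresponding pair $(s,v)\in K$. Cover $K$ by $O(\varepsilon^{-(2n+1)(N'+1)})$ cells of diameter $\varepsilon^{2n+1}$. One cell contains the pairs attached to a set $\mathcal E\subset\mathcal G^n$ of density
$$b\ge C^{-1}\varepsilon^{(2n+1)(N'+1)}.$$

We now use the box argument of Erdős [1964]. Choose $g^i_0$ and $g^i_1$, $i\in[n]$, independently and uniformly in $\mathcal G$. By $n$ applications of the Cauchy-Schwarz inequality, the box $\prod_i\{g^i_0,g^i_1\}$ is contained in $\mathcal E$ with probability at least $b^{2^n}$. The probability that $g_0^i=g_1^i$ for some $i$ is at most $n\varepsilon^N=o(b^{2^n})$. So $\mathcal E$ contains a box all of whose edges $g_1^i-g_0^i$ are nonzero.

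Its vertices provide points $\pi^I\in\mathcal D(\tau,M)$. The attached pairs $(s,v)$ agree up to $\varepsilon^{2n+1}$. Therefore (10) holds with
$$\varepsilon_i:=\varepsilon^2|g_1^i-g_0^i|_\infty\in[\varepsilon^2,\varepsilon];\qquad \psi_{i,h}:=s\sum_{j=1}^N\frac{(g_1^i-g_0^i)_j}{|g_1^i-g_0^i|_\infty}\,L\delta_h^j,$$
where $s$ is attached to the vertex $I=\emptyset$. Along a subsequence, $s$ and the normalized edges have nonzero limits. The $\psi_{i,h}$ are then packets with profiles in $\mathcal V\setminus\{0\}$. This contradicts theorem 5, and proves (17).

c) Since $U_h\to0$ uniformly, (17) shows that $\Sigma$ has empty interior. Next let $U:=\sum_{k\ge k_0}U_{1/k}$, with independent terms and $k_0$ large. This series converges uniformly. Conditioning on all terms but the $k$th and using (17), we get $\mathbb P(\delta+U\in\Sigma)=o(1)$ as $k\to\infty$. So this probability is zero for every $\delta$. □

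Thus neither damping nor a correction of finitely many modes restores solvability. The same holds for multiple shooting based on Cauchy problems for (2): started at $\bar w$, its Newton step has $L\delta$ as first component, so the failure occurs on the first subinterval.

As an example, take $f(y)=y^3$, $\omega=\Omega$, $\alpha=0$, $y_0=y_d=0$ and $\bar w=0$. Then
$$L=-e^{-TA}\big(1+(2A)^{-1}(1-e^{-2TA})\big)^{-1}.$$
For $Y=H_0^1(\Omega)$, we get $L(Y)=e^{-TA}H^1_0(\Omega)$, which is the space proposed by Bonnans [2013] for the linear equation. Once the cubic term is added, a generic element of this space has lifespan zero, and so do all its nonzero multiples.

### 4.3 Existence of a functional setting

Assume here that $Y$ is continuously embedded in $C_0$. We call *shooting space* a Banach space $X$, continuously embedded in $H$, such that:

- (H1) $P(\delta)-\bar p_0\in X$ for all $\delta$ close to $0$ in $Y$;
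- (H2) $T^*(\bar p_0+q)>0$ for all $q$ close to $0$ in $X$.

No continuity or differentiability of $\mathcal S$ is required.

**Theorem 8.** Let $\bar w$ be nondegenerate. The following conditions are equivalent: (i) $f$ is affine; (ii) there is a shooting space $X$ such that $\mathcal S$ is a diffeomorphism from $\bar p_0+X$ onto $Y$; (iii) there is a shooting space.

**Proof** If $f$ is affine, then $P(\delta)=\bar p_0+L\delta$ and $\mathcal S(\bar p_0+L\delta)=\delta$ for all $\delta\in Y$. In particular $L$ is injective on $Y$. So (ii) holds with $X:=L(Y)$ and $\|L\delta\|_X:=\|\delta\|_Y$. Clearly (ii) implies (iii).

Assume that (iii) holds and that $f$ is not affine. Let $\mathcal B$ be the closure in $H$ of the unit ball of $X$. By (H2), lemma 2 and Baire's theorem in $X$, some $\mathcal D(\tau,M)$ contains a set $\pi+b\mathcal B$ with $b>0$. By (H1) and Baire's theorem in $Y$, there are an integer $k$ and a ball of $Y$, with center $\delta^*$ close to $0$, on which $P(\delta)-\bar p_0\in k\mathcal B$.

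Apply lemma 6 to the profile $\psi$, at the nondegenerate extremal of $(P_{\delta^*})$. With $t_h:=e^{-3c_0/h^2}$, Taylor's formula gives
$$\psi_h:=\frac{P(\delta^*+t_h\delta_h)-P(\delta^*)}{t_h}=P'(\delta^*)\delta_h+O(e^{-c_0/h^2}).$$
So $\psi_h$ is a packet with profile $\psi$, and it belongs to $(2k/t_h)\mathcal B$. Take $c:=4c_0$. For any fixed $n$ and small $h$, all the points $\pi+|I|\varepsilon\psi_h$, $I\subset[n]$, belong to $\mathcal D(\tau,M)$. This contradicts theorem 5. □

### 4.4 Space discretization and shooting

After discretization in space every lifespan is positive, but the obstruction keeps a quantitative form. Take here $\Omega=(0,1)^d$. Replace $A$ by the standard $(2d+1)$-point Dirichlet operator $A_\eta$ on the grid of mesh size $\eta$, and sample $y_0$, $y_d$ and $\chi$ on this grid. This defines $\mathcal S_\eta$ and $\mathcal D_\eta(\tau,M)$.

Assume that $\mathcal S_\eta$ has a zero $\bar p_{0,\eta}$ whose trajectory is bounded by $M-1$, with $M$ independent of $\eta$, and that $L_\eta:=D\mathcal S_\eta(\bar p_{0,\eta})^{-1}$ exists. Fix $\tau\in(0,T]$. Let $R_\eta$ be the supremum of the $R\ge0$ such that
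$$\bar p_{0,\eta}+L_\eta\delta\in\mathcal D_\eta(\tau,M)\quad\text{whenever }\|\delta\|_\infty\le R.$$
This radius is invariant under linear changes of the shooting variable.

**Theorem 9.** Under these assumptions, if $f$ is not affine, there exists $c_1>0$ such that $R_\eta\le e^{-c_1/\eta^2}$ for small $\eta$. If in addition the norm of $L_\eta$ in $\ell^\infty$ is bounded by a power of $1/\eta$, then $R_\eta\ge e^{-c_2/\eta^2}$ for some $c_2$ and all small $\eta$.

**Proof** The lower bound follows from Gronwall's lemma, since $A_\eta$ has norm at most $4d/\eta^2$ in $\ell^\infty$.

For the upper bound, use the norm $\|v\|^2:=\eta^d\sum_xv(x)^2$. The operator $A_\eta$ is self-adjoint and positive, and its semigroup is contractive in $\ell^\infty$. It satisfies (1) uniformly in $\eta$, by comparison with the semigroup on the whole lattice and Plancherel's theorem. So lemmas 1 and 4 and inequality (16) hold with uniform constants. Also, $\|e^{-tA_\eta}y_0-y_0\|_\infty\to0$ as $t\to0$, uniformly in $\eta$, as one sees by approximating $y_0$ by functions of $C_c^\infty(\Omega)$.

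Set $c:=4T+2$, and choose $r$, $n$ and $\Gamma$ as in step a) of theorem 5. Take $h:=\ell\eta$, where $\ell\ge n$ is a fixed integer, and center the rescaling at a grid point nearest to $x_0$. The rescaled grids exhaust $\ell^{-1}\mathbb Z^d$. On this lattice the samples of $\psi$ have Fourier transform $\hat\psi$, and the symbol of minus the discrete Laplacian is
$$\lambda_\ell(\nu)=4\ell^2\sum_{j=1}^d\sin^2(\nu_j/2\ell)\le|\nu|^2.$$
Since $\ell\ge n$, there is no aliasing for $|\nu|\le n$, and $\lambda_\ell>0$ for $0<|\nu|\le n$. As $\lambda_\ell(\nu)\to|\nu|^2$ when $\ell\to\infty$, we can fix $\ell$ so that $\lambda_\ell>\Gamma$ somewhere in the shell $n-\frac12<|\nu|<n$. The proof of lemma 3, with $\psi_i=\psi$, $\kappa=\frac12$ and $\lambda_\ell$ in place of $|\nu|^2$, then shows that the lattice version of (7) has no solution of order $e^{\Gamma t}$.

Steps b) and c) of theorem 5 are unchanged. In step d), compactness follows from Ascoli's theorem in time at each lattice point. So theorem 5 holds for the sets $\mathcal D_\eta(\tau,M)$ and lattice packets with profile $\psi$.

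Finally, since $D\mathcal S_\eta(\bar p_{0,\eta})$ is invertible, the discrete problem (4)-(5) is solvable. Then (16) gives
$$\|\Pi\zeta\|\le Ch^2\|\zeta\|+Ce^{4T/h^2}\|L_\eta^*\zeta\|.$$
The first part of the proof of lemma 6 applies because $\lambda_\ell\le|\nu|^2$. By duality, we get a lattice packet $L_\eta\delta_h$ with profile $\psi$, such that
$$\|\delta_h\|_\infty\le\eta^{-d/2}\|\delta_h\|\le e^{(4T+1)/h^2}.$$
If $R_\eta>ne^{-1/h^2}$ along a sequence $\eta\to0$, the points $\bar p_{0,\eta}+|I|\varepsilon L_\eta\delta_h$ form a forbidden cube. Hence $R_\eta\le ne^{-1/(\ell\eta)^2}$ for small $\eta$. □

### 4.5 Related results and references

For linear parabolic equations, Christensen and Johnsen [2018] show that the final value problem is well-posed in spaces built on the domain of $e^{TA}$. The implication from (i) to (ii) in theorem 8 rests on the same observation, made for shooting in Bonnans [2013]. Uniqueness for Cauchy problems of forward-backward systems, as in lemma 2, is also known; see Briani and Cardaliaguet [2018] and its references.

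The closest negative results that we know are of two kinds. Métivier [2005] proves nonexistence and instability in Sobolev spaces for nonhyperbolic nonlinear Cauchy problems, using highly oscillating data for the latter. Łysik [2003] exhibits solutions of $u_t=u_{xx}+u^2$ that are not analytic in time. Here the data are tangent to the set of solvable ones, the linearized Cauchy problem is solvable on the whole horizon, and the reference solution need not be analytic or explicit. The boundary conditions matter: when they are left free, semilinear heat equations can reach all small elements of suitable spaces of holomorphic functions, see Ervedoza and Tendani-Soler [2025].

Detecting ill-posedness through one term of a power series expansion is a familiar idea, see Bejenaru and Tao [2006]. So is the use of positivity of Fourier transforms to exclude cancellations, see Montgomery-Smith [2001].

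The indirect multiple shooting methods of Hesse and Kanschat [2009] and Carraro et al. [2014] solve a boundary value problem on each subinterval. Our obstruction does not apply to them. It shows that replacing these subproblems by Cauchy problems would fail even in exact arithmetic.

## 5. SWITCHING TIMES

In finite dimension, a transversal switching time is a smooth function of the initial costate on an open set. In the parabolic case it may be unable to vary along any segment, even for a linear state equation.

Consider a scalar control $u(t)\in[0,1]$, an actuator $b\in H$, and the running cost $\frac12\|y-y_Q\|^2$, with $y_Q\in L^2(0,T;H)$. The state and costate equations are
$$\dot y=-Ay+ub,\quad y(0)=y_0;\qquad \dot p=Ap-(y-y_Q). \tag{18}$$

**Theorem 10.** Let $b\ne0$ vanish on a nonempty open subset of $\Omega$. Let $(u^j,y^j,p^j)$, $j=0,1,2$, solve (18) on $[0,\tau]$, each $u^j$ having values in $\{0,1\}$ and finitely many switchings. If
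$$p^1(0)=(1-s)p^0(0)+sp^2(0)\quad\text{for some }s\in(0,1),$$
then $u^0=u^1=u^2$ a.e. on $(0,\tau)$.

**Proof** Set $v:=(1-s)u^0+su^2-u^1$, and let $z$ and $q$ be the same combinations of the states and costates. Then $\dot z=-Az+vb$ and $\dot q=Aq-z$, with zero initial values.

Denote by a subscript $k$ the components in an orthonormal basis of eigenvectors of $A$, with eigenvalues $\lambda_k$. The function $\varphi_k:=2\lambda_kq_k-z_k$ satisfies $\dot\varphi_k=\lambda_k\varphi_k-b_kv$. Therefore
$$b_k\int_0^\tau e^{-\lambda_kt}v(t)\,dt=-e^{-\lambda_k\tau}\varphi_k(\tau)=O(\lambda_ke^{-\lambda_k\tau}).$$

Assume that $v\ne0$, and let $t_1<\tau$ be the first point of its support. As $v$ is piecewise constant, the integral is asymptotic to a nonzero multiple of $e^{-\lambda_kt_1}/\lambda_k$. So
$$b_k=O(\lambda_k^2e^{-\lambda_k(\tau-t_1)}).$$
Hence $b$ belongs to the range of $e^{-tA}$ for some $t>0$, and is real analytic in the connected set $\Omega$. This contradicts the hypothesis on $b$. Thus $v=0$, and we conclude since $0$ and $1$ are the extreme points of $[0,1]$. □

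So, on any convex set of initial costates that generate controls of this type, the switching times are constant. The proof does not use the minimization of the Hamiltonian.

## 6. BEYOND THE GENERIC CASE

Theorem 7 concerns generic directions. We do not know whether, for $f(y)=y^3$ with Dirichlet conditions, the initial costates of positive lifespan contain any nontrivial segment at all. Boundary control is not covered, since the rescaling takes place inside the control region. The best constants in theorem 9 are also left open.

None of the above affects sensitivity with respect to the data, since $P$ is smooth. The initial costates of the neighboring problems form a smoothly parameterized set, and Newton's method can be applied in other coordinates, such as the control or the final costate. What fails is the use of the linear structure of the space of initial costates.
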